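# Makespan minimization in permutation flow shops with time windows: polylogarithmic inapproximability on a fixed number of machines

Claude

*Autonomous unpublished manuscript*

**Abstract.** Permutation flow shops in which the time between consecutive operations must lie in a job-dependent window form a basic class of switched max-plus linear-dual inequalities. We study how well their minimal makespan can be approximated for $K$ jobs and a fixed number $M$ of machines. For $M\ge 2s+3$ and $\varepsilon>0$, no quasi-polynomial algorithm achieves ratio $(\log K)^{1-2^{-s}-\varepsilon}$, unless NP has quasi-polynomial algorithms. On five machines, no polynomial algorithm achieves a constant ratio unless P = NP. Both results hold for unit processing times, even if the algorithm may overstep each window by its width. Conversely, if windows may be overstepped by a fixed positive fraction of their width, ratio $O(\log K\log\log K)$ is attainable in quasi-polynomial time. With exact windows, our upper bound is $O(\log^2K)$.

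## 1 Introduction

In food and chemical production, an intermediate product must often rest before its next operation, but spoils if it rests too long. Zorzenon, Zaiets and Raisch [22] model such plants by switched max-plus linear-dual inequalities (SLDIs). They split makespan minimization into the evaluation of a given job order and the search for the best order. They solve the first problem by a closed formula. For the second they use exhaustive search, which exceeds their time limit at eleven product types, and they suggest branch and bound or heuristics beyond that point.

In this paper, we ask what an efficient search can guarantee. The equipment of a plant is fixed while its demand varies, so we treat the number $M$ of machines as a constant and the $K$ jobs as the input.

Earlier results for fixed $M$ are favorable. The ordinary flow shop [12] and the no-wait flow shop [19] have polynomial-time approximation schemes, and in both, any job order is within a factor $M$ of the optimum. For permutation flow shops with minimal and maximal time lags, strong NP-hardness is known [10]. We are not aware of an earlier result excluding even an approximation scheme for fixed $M$.

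We show that job-dependent two-sided windows lead to a different answer. Unless NP has quasi-polynomial algorithms, ratio $(\log K)^{1/2-\varepsilon}$ is out of reach on five machines, and $(\log K)^{3/4-\varepsilon}$ on seven. The exponent tends to $1$ as $M$ grows. The bound persists if the algorithm may overstep each window by a fixed fraction $\delta\in(0,1]$ of its width. In that setting we give a quasi-polynomial algorithm with ratio $O(\log K\log\log K)$, so the limiting exponent is sharp.

Section 2 collects preliminaries. Section 3 relates schedules to tours through boxes and states the two theorems. The hard shops are constructed in Section 4, and the algorithm is given in Section 5. Section 6 lists open questions, and the Appendix proves a probabilistic lemma.

**Notation.** We write $[\![a,b]\!]=\{a,\dots,b\}$. Logarithms are binary, and distances and lengths refer to the maximum norm. QP is the class of problems decidable in deterministic quasi-polynomial time, i.e., time $2^{(\log \ell)^{O(1)}}$ on inputs of length $\ell$. The set of words of length $l$ over $V$ is $V^l$.

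## 2 Preliminaries

### 2.1 Tours through boxes

A *box* is a product of compact intervals, possibly of length zero. For $\delta\ge0$, the box $B^\delta$ arises from $B$ by replacing each side $[a,b]$ with $[a-\delta(b-a),\,b+\delta(b-a)]$. We abbreviate $B^1$ to $B^+$.

A *tour* is a closed polygonal curve. Coordinate projections do not increase its length. A connected union of segments of total length $L$ can be traversed by a tour of length at most $2L$.

### 2.2 Known tools

We use three known results.

**Proposition 1** ([9, Proposition 15]). *There is $\gamma_0\in(0,1)$ for which it is NP-hard to distinguish 5-regular graphs that are 3-colorable from 5-regular graphs in which every 3-coloring leaves at least a fraction $\gamma_0$ of the edges monochromatic.*

**Proposition 2.** *For every $\eta\in(0,1/2)$ there is an integer $\Delta\le\eta^{-O(1)}$ with the following property. For every nonempty finite set $\Omega$, one can construct in time polynomial in $|\Omega|/\eta$ a map $\mathrm{nb}:\Omega\times[\![1,\Delta]\!]\to\Omega$ such that $\mathrm{nb}(\omega,i)$ is uniform when $(\omega,i)$ is uniform, and for all $S\subseteq\Omega$,*
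$$\mathbb E_\omega\left|\Pr_i[\mathrm{nb}(\omega,i)\in S]-\frac{|S|}{|\Omega|}\right|\le\eta .$$

This is the neighbor map of a regular multigraph whose nontrivial normalized eigenvalues have modulus at most $\eta$. Such a graph is obtained from a constant-degree expander on $\Omega$ (see, e.g., [5]) by adding loops and taking a power.

**Proposition 3** ([4]). *Consider a graph on $\nu$ nodes with nonnegative integer arc lengths, a root, integers $b,k\ge2$, and a nonnegative, integer-valued, monotone submodular function $f$ on node sets. With $(2\nu b)^{O(\log k)}$ operations and evaluations of $f$, one can find a closed walk through the root, of length at most $b$, whose $f$-value is at least $\Omega(1/\log k)$ times that of any such walk with at most $k$ arcs.*

## 3 Scheduling problems as tour problems

### 3.1 The shop

There are $M\ge2$ machines and $K$ jobs. Job $j$ has processing time $p_{mj}\ge0$ on machine $m$, and a window $[\tau^-_{mj},\tau^+_{mj}]\subset[0,\infty)$ between machines $m$ and $m+1$. All data are rational.

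A *schedule* consists of a permutation $\pi$ of the jobs and of the times $\xi_m(k)$, $\xi'_m(k)$ at which the $k$th job enters and leaves machine $m$. For all admissible indices, they must satisfy
$$
\begin{aligned}
\xi'_m(k)-\xi_m(k)&=p_{m\pi(k)},\\
\tau^-_{m\pi(k)}\le\xi_{m+1}(k)-\xi'_m(k)&\le\tau^+_{m\pi(k)},\\
\xi_m(k+1)-\xi'_m(k)&\ge0 .
\end{aligned}\tag{1}
$$
The makespan is $\xi'_M(K)-\xi_1(1)$, and OPT denotes its minimum.

All constraints bound differences of event times. Thus (1) is a system of SLDIs of dimension $2M$, with one mode per job and no upper bounds between consecutive jobs. It is a special case of the general problem in [22], to which our lower bounds therefore apply.

We call $q_m(k)=\xi_{m+1}(k)-\xi'_m(k)$ a *lag*. In a *$\delta$-tolerant schedule*, lags must still be nonnegative, but may lie outside their windows by up to $\delta$ times the window's width. OPT always refers to the exact windows.

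### 3.2 Makespan minimization and tours

Let $d=M-1$ and $P=\sum_{m,j}p_{mj}$. We associate with job $j$ the box $B_j=\prod_{m=1}^{d}[\tau^-_{mj},\tau^+_{mj}]$.

**Proposition 4.** *Let $\delta\ge0$.*

1. *A $\delta$-tolerant schedule of makespan $C$ yields a tour through the origin, of length at most $2dC$, that meets every $B_j^\delta$. Moreover, $P\le MC$.*
2. *A tour of length $X$ through the origin that meets every $B_j^\delta$ yields, in polynomial time, a $\delta$-tolerant schedule of makespan at most $P+dX$.*

*Proof.* (1) Shift time so that all events lie in $[0,C]$. Set all event times to $0$ for $k=0$ and to $C$ for $k=K+1$. Then $q(0)=q(K+1)=0$. Each sequence $q_m(\cdot)$ is a difference of two nondecreasing sequences in $[0,C]$, so its total variation is at most $2C$. The tour through $q(0),\dots,q(K+1)$ is therefore as required. Each machine works for at most $C$ time units, so $P\le MC$.

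(2) Choose a point of the tour in each $B_j^\delta$ and order the jobs accordingly. Replace negative coordinates by zero, which keeps the points in their boxes and increases no distance. Call the points $q(1),\dots,q(K)$ and use them as lag vectors. With $P_k=\sum_m p_{m\pi(k)}$, set
$$\xi_1(k+1)=\xi_1(k)+P_k+d\,\|q(k+1)-q(k)\|.$$
Then
$$\xi_m(k+1)-\xi'_m(k)\ge d\,\|q(k+1)-q(k)\|+\sum_{i<m}\big(q_i(k+1)-q_i(k)\big)\ge0.$$
The last job spends at most $P_K+d\|q(K)\|$ in the shop. Summing gives the bound. ∎

Hence, for fixed $M$, OPT is within constant factors of $P$ plus the length of a shortest tour through the origin and the boxes. For no-wait shops, an exact reduction to the traveling salesman problem is classical [20].

**Remark 5.** If, for each $m$, the windows of all jobs have a common point, a shortest tour visits only $(\max_j\tau^-_{mj})_m$ and the origin. This covers job-independent windows and zero lower bounds. If every window is a single point, the tour problem is a metric traveling salesman problem. In all these cases a ratio depending only on $M$ is attainable in polynomial time.

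### 3.3 Approximability of the makespan

**Theorem 6.** *Fix integers $s\ge1$ and $M\ge2s+3$, and let $0<\varepsilon<1/2$. Consider shops (1) with $M$ machines, unit processing times and integer window bounds.*

1. *Unless $\mathrm{NP}\subseteq\mathrm{QP}$, no quasi-polynomial algorithm always returns a schedule of makespan $O\big((\log K)^{1-2^{-s}-\varepsilon}\big)\cdot\mathrm{OPT}$.*
2. *Unless $\mathrm P=\mathrm{NP}$, no polynomial algorithm always returns a schedule of makespan $O(1)\cdot\mathrm{OPT}$.*

*Both statements hold even if the algorithm may return a 1-tolerant schedule.*

**Theorem 7.** *Fix $M$ and $\delta\in(0,1]$. For every shop (1), one can compute in quasi-polynomial time a $\delta$-tolerant schedule of makespan $O(\log K\log\log K)\cdot\mathrm{OPT}$, and an exact schedule of makespan $O(\log^2K)\cdot\mathrm{OPT}$.*

The second bound in Theorem 7 is a direct application of [4]. The first uses the structure of boxes.

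The inapproximability results for shops in [16, 17] let the number of machines grow. For fixed $M$, a constant lower bound is known for exact delays when overtaking is allowed [2]. The approximation schemes for time lags in [21] require a bounded ratio between lags and operation times.

On the geometric side, tours through arbitrary finite sets in the plane have no constant approximation unless P = NP [18], and tours through lines in $\mathbb R^3$ are APX-hard [3]. Hitting boxes in $\mathbb R^3$ with points from a supplied set is hard within every constant [7]. Piercing boxes with freely chosen points, however, has a doubly logarithmic approximation in every fixed dimension [1]. The proof of Theorem 6 shows that touring them is much harder.

## 4 A family of hard shops

The construction is inspired by the hardness proof for group Steiner trees of Halperin and Krauthgamer [13]. There, a cheap solution meets a random subtree in a nearly critical branching process, which dies out. Their groups are arbitrary sets, whereas a job supplies only one box. We therefore represent a subtree by many rectangles, which get narrower and taller with depth. A branch that survives meets rectangles of all depths at once, while a branch that dies early meets few.

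### 4.1 Triples and trees

Take a graph as in Proposition 1, with $\nu$ nodes. We call the two alternatives the *colorable case* and the *far case*. Let $V$ consist of the pairs $(o,i)$, where $o$ is a node or an edge and $i\in\mathbb Z_3$. Let $E$ be the following multiset of triples:

- $\{(o,0),(o,1),(o,2)\}$, once for each node $o$ and five times for each edge $o$;
- $\{(a,i),(b,i),(ab,i)\}$, for each edge $ab$ and each $i\in\mathbb Z_3$.

Put $n=|V|=21\nu/2\ge63$. Every element lies in six triples, and $|E|=2n$. So a random triple contains a given element with probability $3/n$.

**Lemma 8.** *In the colorable case, there is a map $\chi:V\to\mathbb Z_3$ that is bijective on every triple, and each of its classes has $n/3$ elements. In the far case, for every $S\subseteq V$, at least a fraction $\gamma=\gamma_0/42$ of the triples $e$ satisfy $|e\cap S|\ne1$.*

*Proof.* Extend a proper coloring $c$ by giving each edge the color missing at its ends, and set $\chi(o,i)=i-c(o)$. The class sizes follow from regularity.

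Given $S$, color node $a$ with $i$ if $(a,i)$ is the only element of $S$ in the triple of $a$, and arbitrarily otherwise. If an edge $ab$ has both ends colored $i$, then $|e\cap S|\neq1$ holds for the triple of $a$, the triple of $b$, or $\{(a,i),(b,i),(ab,i)\}$. A triple accounts for at most five edges. In the far case there are thus at least $\gamma_0\nu/2$ such triples among $21\nu$. ∎

Fix $H\ge4$ and apply Proposition 2 with $\eta=H^{-2}$. We define small families of trees, reusing randomness by means of expanders as in [14]. A *tree* is a prefix-closed set of words over $V$. Let $\Omega_0$ have one element, whose tree contains only the empty word $\epsilon$. Let
$$\Omega_l=E\times[\![1,\Delta]\!]^3\times\Omega_{l-1}.$$
For $\omega=(\{v_1,v_2,v_3\},i_1,i_2,i_3,\omega')\in\Omega_l$, with the triple listed in a fixed order, let
$$T(\omega)=\{\epsilon\}\cup\bigcup_{a=1}^3\{v_aw: w\in T(\mathrm{nb}(\omega',i_a))\}.$$

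Put $N=|\Omega_H|=(2n\Delta^3)^H$. For $\omega\in\Omega_H$ and $l\le H$, induction on $l$ gives three properties.

- **(T1)** $T(\omega)$ has $3^l$ words of length $l$.
- **(T2)** In the colorable case, $\chi$, applied letterwise, maps these words bijectively onto $\mathbb Z_3^l$.
- **(T3)** For uniform $\omega$, a given $u\in V^l$ lies in $T(\omega)$ with probability $(3/n)^l$. Conditionally on this event, $\{w:uw\in T(\omega)\}$ is distributed as the tree of a uniform element of $\Omega_{H-l}$.

The next lemma is proven in the Appendix.

**Lemma 9.** *Assume the far case. Let $Q$ be a tree, possibly empty, and let $\mu_j=(3/n)^j|Q\cap V^j|$. Let $0\le l<l+h\le H$. For uniform $\omega\in\Omega_H$, the expected number of words of length $l$ that are prefixes of a word in $Q\cap T(\omega)\cap V^{l+h}$ is at most*
$$\frac{C_1}{h^2}\sum_{j=l}^{l+h}\mu_j,\qquad\text{where } C_1=1+\frac{200}{\gamma}.$$

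### 4.2 The amplification step

An *instance with gap $g$* in $\mathbb R^d$, $d\ge2$, consists of a nonempty finite family $\mathcal I$ of boxes and numbers $\Lambda\ge D>0$ such that:

- $B^+\subseteq[0,D]^d$ for all $B\in\mathcal I$;
- in the colorable case, some tour through the origin of length at most $\Lambda$ meets every $B\in\mathcal I$;
- in the far case, every tour meeting $B^+$ for all $B\in\mathcal I$ has length at least $g\Lambda$.

**Proposition 10.** *There is an absolute constant $c_0\in(0,1/2]$ with the following property. From an instance with gap $g\in[1,H]$ in $\mathbb R^d$, one can construct an instance $(\mathcal I',D',\Lambda')$ with gap $c_0\sqrt{gH}$ in $\mathbb R^{d+2}$, where $|\mathcal I'|\le|\mathcal I|\,(nH)^{O(H)}$.*

We describe the construction here and verify the two cases in Sections 4.3 and 4.4. Points of $\mathbb R^{d+2}$ are written $(z,y,y')$ with $z\in\mathbb R^d$.

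**Scales.** Set
$$\beta=n^2,\qquad r=3n,\qquad \lambda_H=\frac{3^HN^2\Lambda}{Hn^H},\qquad\lambda_l=\beta^{H-l}\lambda_H,\qquad D'=\beta^H\lambda_0.$$
Since $N\ge(2n)^H$ and $H\ge4$,
$$\lambda_H\ge300ND.\tag{2}$$

**Cells.** Let $W$ be the set of the $r$ middle digits in $[\![0,\beta-1]\!]$. Identify $V$ with the $n$ middle digits, and $\mathbb Z_3$ with any three digits of $W$.

For a half-open interval $J$, put $J(\epsilon)=J$. For a digit $a$, let $J(wa)$ be part number $a$ among the $\beta$ equal half-open parts of $J(w)$. Denote by $\operatorname{mid}J$ the midpoint of $J$. Denote by $\operatorname{win}J$ and $\operatorname{core}J$ the concentric closed intervals of lengths $|J|/4$ and $3|J|/4$. Thus $(\operatorname{win}J)^+=\operatorname{core}J$. For rectangles, these operations act on each side. Since $r/\beta<1/4$,
$$J(w)\subset\operatorname{win}J\quad\text{for every nonempty word }w\text{ over }W.\tag{3}$$

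**The three axes.**

- On the $z_1$-axis, divide $[0,D')$ into $\beta^H$ intervals $J$ of length $\lambda_0$. The intervals $J(w)$ with $w\in W^l$ are the *sections of level $l$*. There are $\beta^Hr^l$ of them, each of length $\lambda_l$. Sections of level $H$ are called *blocks*, and their number is $Z=\beta^Hr^H$.
- On the $y$-axis, let $Y=[0,\lambda_0)$. For $u\in V^l$, the interval $Y(u)$ has length $\lambda_l$.
- On the $y'$-axis, let $Y'=[0,D')$. For $t\in\mathbb Z_3^H$, let $Y'_l(t)=Y'(t_Ht_{H-1}\cdots t_{l+1})$. This interval has length $\beta^l\lambda_0$ and does not depend on $t_1,\dots,t_l$. It is a union of *slots*, by which we mean the intervals $[i\lambda_0,(i+1)\lambda_0)$, $i\in\mathbb Z$.

**Rectangles.** For $\omega\in\Omega_H$ and $l\in[\![0,H]\!]$, the *rectangles of $\omega$ of level $l$* are
$$Y(u)\times Y'_l(t),\qquad u\in T(\omega)\cap V^l,\quad t\in\mathbb Z_3^H.$$
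By (T1), there are $3^l\cdot3^{H-l}=3^H$ of them, and they are pairwise disjoint.

**Boxes.** Number the elements of $\Omega_H$ from $0$ to $N-1$. For each block $b$, each $\omega\in\Omega_H$ and each $i\in[\![0,N-1]\!]$, define the offset
$$o(b,\omega,i)=(\operatorname{mid}b+3Di,\ 3D\omega,\ 0,\dots,0)\in\mathbb R^d$$
and the cube $\kappa(b,\omega,i)=o(b,\omega,i)+[0,D]^d$. By (2), the first side of this cube lies in $\operatorname{core}b$, and distinct cubes are at distance at least $2D$.

The family $\mathcal I'$ consists of all boxes
$$\big(o(b,\omega,i)+B\big)\times\operatorname{win}R,\qquad B\in\mathcal I,\quad R\text{ a rectangle of }\omega.$$
It has $|\mathcal I|\,ZN^2(H+1)3^H\le|\mathcal I|(nH)^{O(H)}$ members, and their enlargements lie in $[0,D']^{d+2}$.

Finally, let $U=3^HD'$ and $\Lambda'=20HU$. Since $rn/3=\beta$, the scales satisfy
$$U=\beta^Hr^l\lambda_l\,n^l3^{H-l}\quad(0\le l\le H),\qquad HU=3^HZN^2\Lambda.\tag{4}$$

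### 4.3 The colorable case

We build a connected union of segments. For each $t\in\mathbb Z_3^H$, each section $\sigma$ of level $l$, and each $u\in V^l$ with $\chi(u)=t_1\cdots t_l$, draw the *rail*
$$\overline\sigma\times\{0\}^{d-1}\times\{\operatorname{mid}Y(u)\}\times\{\operatorname{mid}Y'_0(t)\}.$$
There are $(n/3)^l$ choices of $u$ for each $t$. By (4), the rails of each level have total length $U$.

For fixed $t$, the rails of level $0$ form one segment of length $D'$. Join it to the origin at cost at most $D'$. For fixed $t$ and $u$ of length $l\ge1$, the rails over the $r$ subsections of one section form a segment of length $r\lambda_l$. Join it to the rail of the parent section and parent word by a segment in direction $y$, at cost at most $n\lambda_l\le r\lambda_l$. The result is connected and has length at most $2(H+1)U$.

Now fix $b$, $\omega$ and $t$. By (T2), exactly one word $u_t\in T(\omega)\cap V^H$ has $\chi(u_t)=t$. Start at the midpoint of the rail of $(t,b,u_t)$ and keep $y,y'$ fixed. Draw a path of length at most $6DN$ through the $N$ offsets $o(b,\omega,i)$. At each offset, attach a translate of the short tour for $\mathcal I$. This costs at most $7N\Lambda$. By (4), the sum over all $b,\omega,t$ is at most $7HU$.

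Consider a rectangle $R=Y(u)\times Y'_l(t)$ of $\omega$. We may choose $t$ with $t_1\cdots t_l=\chi(u)$. Then $u_t$ extends $u$ by (T2), and (3) gives
$$(\operatorname{mid}Y(u_t),\operatorname{mid}Y'_0(t))\in\operatorname{win}R.$$
Hence every box of $\mathcal I'$ is met. The total length is at most $(9H+2)U\le10HU$, so there is a tour of length at most $\Lambda'$.

### 4.4 The far case

Let $\Gamma$ be a tour of length $X$ meeting all enlarged boxes of $\mathcal I'$. It passes over the first and the last section of level $0$, so $X\ge\lambda_0\ge D$.

For a block $b$ and a slot $\theta$, let $Q(b,\theta)$ be the set of words $u$ over $V$, of length at most $H$, for which $\Gamma$ has a point with
$$z_1\in\operatorname{core}b,\qquad y\in\operatorname{core}Y(u),\qquad y'\in\theta.$$
By (3), this set is a tree. Put
$$\mu_l(b)=\sum_\theta(3/n)^l\,|Q(b,\theta)\cap V^l|.$$

**Step 1: a short tour has small trees.** We claim that
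$$\frac1Z\sum_b\sum_{l=0}^H\mu_l(b)\le 40\cdot3^H\,\frac XU.\tag{5}$$

A *square of level $l$* is a set $\sigma\times Y(u)$ in the $(z_1,y)$-plane, where $\sigma$ is a section of level $l$ and $u\in V^l$. Its *frame* is its interior minus its core. Squares of equal level are disjoint, and by (3) each square of positive level lies in the core of its parent. Hence all frames, over all levels, are pairwise disjoint.

Let $a_l$ count the pairs consisting of a square of level $l$ and a slot such that some point of $\Gamma$ has $(z_1,y)$ in the core of the square and $y'$ in the slot.

Cut $\Gamma$ into at most $2X/\lambda_0$ arcs of length at most $\lambda_0$. Each arc meets at most two slots. Project an arc onto the $(z_1,y)$-plane, and suppose it meets the core of a square of level $l$. Then it either stays in the interior of that square, or has length at least $\lambda_l/8$ inside the frame. The first alternative occurs for at most one square per level. The side lengths of the squares whose cores it meets therefore sum to at most $8\lambda_0+\sum_l\lambda_l\le10\lambda_0$. Summing over arcs and slots,
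$$\sum_l\lambda_la_l\le40X.$$

A section of level $l$ contains $r^{H-l}$ blocks, whose cores lie in its core. Together with (4), this gives
$$\frac1Z\sum_b\mu_l(b)\le\frac{(3/n)^l\,r^{H-l}a_l}{Z}=\frac{3^H\lambda_la_l}{U},$$
and (5) follows.

**Step 2: small trees leave many rectangles stranded.** Let $h=\lfloor\sqrt{gH}/2\rfloor$. Then $1\le h\le H/2$ and $h\ge\sqrt{gH}/4$.

Fix $b$ and $\omega$, and let $R=Y(u)\times Y'_l(t)$ be a rectangle of $\omega$ with $l\le H-h$. Call $R$ *served* if, for some slot $\theta\subseteq Y'_l(t)$, the word $u$ is a prefix of a word in $Q(b,\theta)\cap T(\omega)\cap V^{l+h}$. Otherwise call it *stranded*.

The pair $(u,\theta)$ determines $R$, and $Q(b,\theta)$ does not depend on $\omega$. By Lemma 9, the number of served rectangles, averaged over $\omega$, is at most
$$\sum_{l=0}^{H-h}\frac{C_1}{h^2}\sum_{j=l}^{l+h}\mu_j(b)\le\frac{2C_1}{h}\sum_{j=0}^H\mu_j(b).$$
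By (5), its average over $b$ and $\omega$ is at most $80C_13^HX/(hU)$. There are at least $3^HH/2$ rectangles of level at most $H-h$. Consequently, either
$$X\ge\frac{h}{320C_1}\,HU,\tag{6}$$
or the average number of stranded rectangles is at least $3^HH/4$. We assume the latter in Step 3.

**Step 3: stranded rectangles are expensive.** Cut $\Gamma$ anew into at most $2X/D$ arcs of length at most $D$. A *task* is a pair $(\kappa,R)$, where $\kappa=\kappa(b,\omega,i)$ and $R$ is stranded for $(b,\omega)$. There are at least $ZN^23^HH/4$ tasks. An arc *touches* the task if it meets $\kappa\times\operatorname{core}R$.

*Every task is touched by at least $g\Lambda/(4D)$ arcs.* Suppose it is touched by $a$ arcs. Their projections onto $\mathbb R^d$ together meet all boxes $o(b,\omega,i)+B^+$, $B\in\mathcal I$. They lie within distance $D$ of $\kappa$, hence in a cube of side $3D$. Joining them cyclically gives a tour of length at most $4Da$. The gap of $\mathcal I$ implies $4Da\ge g\Lambda$.

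*Every arc touches at most $h$ tasks.* All tasks touched by an arc have the same cube, since distinct cubes are at least $2D$ apart. This fixes $b$ and $\omega$. Suppose the arc touches $(\kappa,R)$ with $R=Y(u)\times Y'_l(t)$. The core of $R$ is at distance at least $\lambda_H/8>D$ from the complement of $R$. So the $(y,y')$-projection of the whole arc lies in $R$. In particular, the arc touches at most one task per level.

Suppose it also touches a task of level $l'\ge l+h$, with word $u'$. The touching point projects into $R$. Hence $u'$ extends $u$, and the slot $\theta$ of that point lies in $Y'_l(t)$. Moreover, $u'\in Q(b,\theta)\cap T(\omega)$. The prefix of $u'$ of length $l+h$ then shows that $R$ is served, a contradiction. The levels of the touched tasks thus differ by less than $h$, which proves the claim.

Counting incidences between arcs and tasks, and using (4), we obtain
$$\frac{2X}{D}\,h\ge\frac{ZN^23^HH}{4}\cdot\frac{g\Lambda}{4D},\qquad\text{that is,}\qquad X\ge\frac{gH}{32h}\,HU.\tag{7}$$

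Each of (6) and (7) implies $X\ge c_0\sqrt{gH}\,\Lambda'$ with $c_0=1/(25600\,C_1)$. This proves Proposition 10. ∎

### 4.5 Proof of Theorem 6

The two points $(0,0)$ and $(1,0)$ form an instance with gap $1$ in $\mathbb R^2$, with $D=1$ and $\Lambda=2$. Let $H\ge c_0^{-2}$ and apply Proposition 10 $s$ times. After $i$ steps the gap is $(c_0^2H)^{1-2^{-i}}$, which lies in $[1,H]$. We obtain $K\le(nH)^{O(H)}$ boxes in $\mathbb R^{2s+2}$ with gap
$$g=(c_0^2H)^{\alpha},\qquad\alpha=1-2^{-s}.$$
The construction is explicit and takes time $(nH)^{O(H)}$. The coordinates and their common denominator obey the same bound.

Append sides $\{0\}$ to reach dimension $M-1$. Scale so that all coordinates are integers and $\Lambda\ge MK$. Create one job per box, with unit processing times and with the sides of the box as its windows.

By Proposition 4, in the colorable case $\mathrm{OPT}\le MK+(M-1)\Lambda\le M\Lambda$. In the far case, every 1-tolerant schedule has makespan at least $g\Lambda/(2M)$. An algorithm with ratio below $g/(2M^2)$ therefore distinguishes the two cases.

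For statement 2, choose $H$ to be a sufficiently large constant. The reduction is then polynomial.

For statement 1, choose $H=\lceil(\log n)^{1/\varepsilon}\rceil$, for $n$ large. The reduction is quasi-polynomial, and $\log K=O(H\log n)=O(H^{1+\varepsilon})$. Since $(1+\varepsilon)(\alpha-\varepsilon)<\alpha$, we have $(\log K)^{\alpha-\varepsilon}=o(g)$. Quasi-polynomial bounds are closed under composition, so Proposition 1 completes the proof. ∎

## 5 An approximation algorithm

In this section we prove Theorem 7. We round the boxes at all scales so that few distinct boxes remain. It then suffices to visit most of them greedily and to reach the others by detours. Implied constants depend on $M$ and $\delta$, and we assume $K\ge4$.

**Normalization.** If all $\tau^-_{mj}$ vanish, the origin lies in every box and Proposition 4 gives ratio $M$. Otherwise, scale time so that $\max_{m,j}\tau^-_{mj}=K$, and replace each $B_j$ by $B_j\cap[0,K]^d$. Truncating coordinates to $[0,K]$ does not lengthen a tour, so the length $L$ of a shortest tour through the origin and all boxes is unchanged. We have
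$$K\le L\le K(K+1),\qquad L\le2d\cdot\mathrm{OPT}.$$
Let $q_j\in B_j$ be points on a shortest tour. Rounding them down gives a closed walk through the origin in $[\![0,K]\!]^d$, with at most $K+1$ arcs and length at most $3L$. We call it the *reference walk*.

**Rounded boxes.** For a side $[a,b]$ of a box, let $\zeta$ be the largest power of two not exceeding $\max(1,\delta(b-a))$. Let $I=\lfloor\log K\rfloor+1$. For $i\in[\![0,I]\!]$, obtain $B_j^{(i)}$ from $B_j$ by rounding the ends of each side outward to multiples of $\max(\zeta,2^i)$. Then:

- $B_j^{(I)}$ contains the origin;
- every point of $B_j^{(i+1)}$ is within distance $2^i$ of $B_j^{(i)}$;
- every point of $B_j^{(0)}$ is within distance $1$ of $B_j^\delta$;
- the reference walk has a node in every $B_j^{(i)}$.

Let $\mathcal B_i$ be the set of distinct boxes among the $B_j^{(i)}$. We claim that
$$|\mathcal B_i|=O(\log^dK)\cdot L/2^i.\tag{8}$$

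Rounding $q_j$ down to the grid $2^i\mathbb Z^d$ gives a point of $B_j^{(i)}$. The $q_j$ lie on a tour of length $L\ge2^{i-1}$, so only $O(L/2^i)$ grid points arise. A side of $B_j^{(i)}$ has one of at most $I+1$ meshes $\zeta'=\max(\zeta,2^i)$. Its ends are multiples of $\zeta'$, and its length is at most $(2/\delta+2)\zeta'$. Hence only $O(\log K)$ possible sides contain a given number, and (8) follows.

**Greedy phase.** Give weight $2^i$ to each member of $\mathcal B_i$. By (8), the total weight is $O(L\log^{d+1}K)$.

In each round, let $f(S)$ be the weight of the boxes that contain a point of $S$ and were not visited in earlier rounds. This function is monotone and submodular. Apply Proposition 3 to the complete graph on $[\![0,K]\!]^d$, rooted at the origin, with $k=K+1$ and a budget between $3L$ and $6L$.

The reference walk collects all remaining weight, so each round removes a fraction $\Omega(1/\log K)$ of it. After $O(\log K\log\log K)$ rounds, the remaining weight is at most $L$. Concatenate the walks.

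**Detours.** Process $i=I-1,\dots,0$. At stage $i$, the tour meets every $B_j^{(i+1)}$. Each member of $\mathcal B_i$ that it misses can thus be reached by a detour of length at most $2\cdot2^i$. These detours cost at most $2L$ in total. Further detours of total length at most $2K\le2L$ reach every $B_j^\delta$.

The resulting tour has length $O(L\log K\log\log K)$. The detour phase produces a valid tour for any budget, so we can try all powers of two up to $6K(K+1)$ and keep the shortest result. The running time is quasi-polynomial, and Proposition 4 gives the first claim.

For exact windows, round each $B_j$ outward to integers and give it weight $1$. With the correct budget, all these boxes are visited after $O(\log^2K)$ rounds. Detours of total length at most $2K$ then reach the boxes $B_j$ themselves. ∎

**Remark 11.** On the same grid, the group Steiner tree algorithm of [11], combined with the tree embeddings of [8], gives ratio $O(\log^3K)$ for exact windows in randomized polynomial time. This approach was used for lines in [6].

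## 6 Conclusions and future work

For a given job order, the makespan of a shop described by SLDIs is computable in time linear in the number of jobs [22]. We showed that, unless $\mathrm{NP}\subseteq\mathrm{QP}$, an efficient search for the order must lose a factor $(\log K)^{\Omega(1)}$ already on five machines. For quasi-polynomial algorithms and tolerance $\delta\in(0,1]$, the optimal exponent tends to $1$ as the fixed number of machines grows. These are worst-case statements about the general class of shops. They do not exclude better guarantees for a particular plant, such as the bakery in [22].

Three questions remain. The first is whether a constant ratio is possible on three or four machines. The second is the limiting exponent for exact windows, which our results place between $1$ and $2$. The third is whether the bounds of Theorem 7 can be attained in polynomial time.

## Appendix

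We prove Lemma 9, assuming the far case throughout. The bound is an analogue of Lyons' estimate of survival probability by effective conductance [15]. Here the required variance comes from Lemma 8.

For $x\in[0,1]^V$ and $e\in E$, let
$$G_e(x)=1-\prod_{v\in e}(1-x_v),\qquad F(x)=\mathbb E_e\,G_e(x),$$
where $e$ is uniform in $E$. Each $G_e$ is 1-Lipschitz in each of its three arguments, so
$$|F(x)-F(x')|\le\frac3n\sum_v|x_v-x'_v|.\tag{9}$$
Define $\psi(a)=a+a^2/4$ and $\gamma'=\gamma/100$.

**Lemma 12.** *For all $x\in[0,1]^V$,*
$$\psi(F(x))+\gamma'\,\psi(F(x))^2\le\frac3n\sum_v\psi(x_v).$$

*Proof.* For $a,b\in[0,1]$,
$$\psi(a+b-ab)\le a+b-ab+\tfrac14(a+b)^2=\psi(a)+\psi(b)-\tfrac12ab.$$
Let $a_e\ge b_e$ be the two largest values of $x$ on $e$. Applying this inequality twice gives
$$\psi(G_e)\le\sum_{v\in e}\psi(x_v)-\tfrac12a_eb_e.$$
Also, $\psi(F)=\mathbb E_e\psi(G_e)-\frac14\mathbb E_e(G_e-F)^2$. Therefore
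$$\frac3n\sum_v\psi(x_v)-\psi(F)\ge\mathbb E_e\Big[\tfrac12a_eb_e+\tfrac14(G_e-F)^2\Big].$$

Let $S=\{v:x_v\ge F/4\}$. If $e\cap S=\emptyset$, then $G_e\le3F/4$, and the second term is at least $F^2/64$. If $|e\cap S|\ge2$, the first term is at least $F^2/32$. By Lemma 8, the expectation is at least $\gamma F^2/64$. The claim follows from $\psi(F)\le5F/4$. ∎

*Proof of Lemma 9.* For $u\in V^j$ with $l\le j\le l+h$, let $f(u)$ be the probability, over uniform $\omega\in\Omega_{H-j}$, that $uw\in Q\cap V^{l+h}$ for some $w\in T(\omega)$. By (T3), the expectation to be bounded is
$$(3/n)^l\sum_{u\in V^l}f(u).$$

We compare $f$ with its analogue for independent subtrees. Let $\bar f=f$ on $V^{l+h}$, and let $\bar f(u)=F\big((\bar f(uv))_{v\in V}\big)$ for shorter words. Both functions vanish outside $Q$, since $Q$ is prefix-closed.

**Independent subtrees.** Put $\Psi_j=(3/n)^j\sum_{u\in V^j}\psi(\bar f(u))$, so that $\Psi_j\le5\mu_j/4$. We claim that
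$$\Psi_l\le\frac{2}{\gamma'h^2}\sum_{j=l}^{l+h-1}\mu_j.\tag{10}$$
We may assume $\Psi_l>0$. By Lemma 12, the $\Psi_j$ are nondecreasing in $j$, so all $\Psi_j$ and $\mu_j$ with $l\le j\le l+h$ are positive. Lemma 12 and the Cauchy–Schwarz inequality give
$$\Psi_{j+1}\ge\Psi_j+\gamma'\,\Psi_j^2/\mu_j.$$
Hence
$$\frac1{\Psi_j}-\frac1{\Psi_{j+1}}\ge\frac{\gamma'}{\mu_j+\gamma'\Psi_j}\ge\frac{\gamma'}{2\mu_j}.$$
Summing over $j\in[\![l,l+h-1]\!]$ and using $\sum_j1/\mu_j\ge h^2/\sum_j\mu_j$ proves (10).

**The error from the expanders.** Let $u\in V^j$ with $j<l+h$, and write $\omega=(e,i_1,i_2,i_3,\omega')$ with $e=\{v_1,v_2,v_3\}$. The event defining $f(u)$ is the union of three events, one for the subtree below each $v_a$. Given $e$ and $\omega'$, these events are independent. Call their conditional probabilities $\varphi_a$.

By Proposition 2, $\mathbb E_{\omega'}|\varphi_a-f(uv_a)|\le\eta$. If $uv_a\notin Q$, both $\varphi_a$ and $f(uv_a)$ vanish. It follows that
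$$\big|f(u)-F\big((f(uv))_v\big)\big|\le\eta\cdot\frac3n\,\big|\{v:uv\in Q\}\big|.$$
Set $\mathrm{err}_j=(3/n)^j\sum_{u\in V^j}|f(u)-\bar f(u)|$. Then $\mathrm{err}_{l+h}=0$, and (9) gives $\mathrm{err}_j\le\mathrm{err}_{j+1}+\eta\mu_{j+1}$.

Finally, $\bar f\le\psi(\bar f)$ and $\eta=H^{-2}\le h^{-2}$. Together with (10), this yields
$$(3/n)^l\sum_{u\in V^l}f(u)\le\Psi_l+\mathrm{err}_l\le\Big(\frac{200}{\gamma}+1\Big)\frac1{h^2}\sum_{j=l}^{l+h}\mu_j.\qquad∎$$
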